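# The price of herding: admission control for a queue with unknown history-dependent arrival rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a crowd attracts customers, each admission changes future demand, and the manager seldom knows by how much or when. We study rejection at arrival in a queue with $s$ exponential servers, rejection costs and waiting costs. The arrival rate is an unknown, possibly nonlinear and non-stationary function of the past occupancy, which more service and more waiting can only increase. The manager knows two bounds. One more service brings at most $\rho$ more arrivals, and waiting customers attract others at a rate of at most $g$ in cost-normalized units. The benchmark is any policy that knows the demand.

We determine the best competitive ratio that can be guaranteed almost surely in the long run for all cost parameters. For $g=0$, it equals $e/(e-1)$ as long as $\rho\le 1-1/e$, as if there were no herding. It then rises to 2 at $\rho=1$ and is infinite for $\rho>1$. For $\rho\le1$ and every $g$, an explicit randomized policy attains the optimal ratio and satisfies the same bound in expectation over every horizon. By contrast, the best fixed capacity can lose an unbounded factor. When customers also balk or abandon and $\rho\le1$, a memoryless rule is within a factor $2+g$ in expectation.

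**Keywords:** Queueing; admission control; herding; self-exciting arrivals; competitive ratio.

## 1 Introduction

Customers take the popularity of a service as evidence of its quality. A full dining room draws in passers-by, and those who have eaten send their friends a week later. This *crowd-attraction* complicates admission control. An accepted customer delays others and also creates demand that may have to be refused later.

Legros (2021) studies this trade-off when the arrival rate is a known function $\lambda(x)$ of the number of customers present. The queue is then a birth and death process, and control amounts to choosing a capacity. He discusses the difficulty of forecasting the arrival rate, and lists arbitrary arrival rates, non-stationarity, batches, abandonment and several pools of agents as open directions.

Herding is especially hard to forecast, because the manager cannot see which arrivals were caused by past admissions. We therefore ask how well a queue can be controlled when only the *strength* of herding is known. Its form, its delays and the underlying demand are left arbitrary. The *price of herding* is the smallest factor by which such a controller can be guaranteed to approach the cost of an informed one. Each controller faces the demand that its own decisions generate.

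We compute this price exactly for exponential service times. Let $\rho$ bound the number of arrivals caused by one service. Let $g$ bound the attraction rate of a waiting customer, multiplied by the ratio of the rejection cost to the waiting cost. The price is an explicit function $K(\rho,g)$. When waiting customers attract nobody,

$$
K(\rho,0)=\begin{cases} e/(e-1), & 0\le\rho\le 1-1/e,\\ 1+z/\rho, \ \text{ where } z-\ln z=2-\rho,\ z\le 1, & 1-1/e\le\rho\le1,\\ \infty,&\rho>1.\end{cases}\tag{1}
$$

First, for $\rho\le1$, we construct a policy that achieves $K(\rho,g)$ for every number of servers and all costs, both almost surely and in expectation. Next, we prove that no policy, however it learns, has a smaller almost sure guarantee once the waiting cost is small enough. We also show that fixed capacities have no bounded guarantee, even when chosen with full knowledge of the demand. Finally, we bound the expected cost with several pools, and with balking and abandonment.

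**Structure of the paper.** Section 2 reviews related work, and Section 3 states the problem. Section 4 solves it under crowd-attraction. Section 5 adds wait-aversion, and Section 6 lists open questions. All proofs are in the appendix.

## 2 Literature review

We first discuss admission control with a specified demand model, then self-exciting arrivals, and finally the online algorithms from which we borrow.

**Admission control with a specified demand.** Threshold policies go back to Naor (1969). Koçağa and Ward (2010) treat the multi-server queue with abandonment, and Legros (2021) treats state-dependent arrival rates. Cohen et al. (2022) learn a threshold for an M/M/1 queue with unknown constant rates. Jacobovic and Stiebel (2026) show that admission control can increase congestion when customers react to the workload.

**Self-exciting arrivals.** Daw and Pender (2022) introduce a version of the process of Hawkes (1971) in which customers excite arrivals only while present. Chen and Hong (2023) study capacity sizing with Hawkes input, and Wang and Pang (2026) study optimal dispatching of a Hawkes stream. Our assumption on demand resembles the Lipschitz condition of Brémaud and Massoulié (1996), and we couple arrival streams by thinning, as they do.

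**Online algorithms.** The closest result is due to Bansal et al. (2003). They give 2-competitive algorithms for delay plus a uniform rejection penalty on one preemptive machine, with arbitrary job sizes. Fiat et al. (2008) study a related reward objective. The constant $e/(e-1)$ comes from the randomized rent-or-buy strategy of Karlin et al. (1994), which is the case $K=e/(e-1)$ of our function $G_K$ below. Lu and Chen (2011) use a stack to split server provisioning into rent-or-buy problems. The use of last-come-first-served order to make each customer bear a marginal delay is due to Hassin (1985). Section 5 uses cost balancing, as in Bansal et al. (2003) and Levi et al. (2007).

These competitive analyses compare two policies on the same input. Under herding the inputs differ, and the difference depends on the algorithm's own random choices. To our knowledge, no optimal ratio was known for admission control with such feedback.

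## 3 Model description

**The queueing model.** There are $s$ servers and an unlimited first-come-first-served queue. Service times are independent and exponential with rate 1. The system starts empty, and $X_t$ is the number of customers present. We write $B(x)=\min(x,s)$ and $Q(x)=(x-s)^+$. A rejection costs $c_R>0$, and waiting costs $c_W>0$ per customer and time unit.

A *demand model* has two parts. *Scheduled arrivals* occur at deterministic epochs, finitely many in each bounded interval. Equal epochs form a batch, whose members are admitted or rejected one at a time. *Generated arrivals* have intensity $\lambda_t(X)\ge0$, a measurable function of $t$ and of the path before $t$, with $\lambda_t(0)$ locally integrable. Random exogenous demand is covered by conditioning on it.

**Crowd-attraction with memory.** For two paths $x$ and $y$, let $D_T(x,y)$ count the departure epochs of $x$ in $[0,T]$ that are not departure epochs of $y$. Put $\gamma=g\,c_W/c_R$ and

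$$
I_T(x,y)=\rho_1\!\int_0^T\!(B(x_t)-B(y_t))^+dt+\rho_2D_T(x,y)+\gamma\!\int_0^T\!(Q(x_t)-Q(y_t))^+dt .
$$

The class $\mathcal D(\rho,g)$ consists of the demand models for which there are $\rho_1,\rho_2\ge0$ with $\rho_1+\rho_2\le\rho$ such that

$$
\int_0^T(\lambda_t(x)-\lambda_t(y))^+dt\le I_T(x,y)\qquad\text{for all }x,y,T.\tag{2}
$$

The class contains every nondecreasing $\lambda(x)$ whose increments are at most $\rho$ below $s$ and at most $\gamma$ from $s$ onward. It also contains the nonlinear self-exciting models

$$
\lambda_t(X)=\phi_t\Big(\int_0^t h_1(t-u)B(X_u)du+\sum_{\text{departures }u<t}h_2(t-u)+\int_0^t h_3(t-u)Q(X_u)du\Big).
$$

Here $\phi_t$ is nondecreasing and 1-Lipschitz, and the kernels are nonnegative with $\int(h_1+h_2)\le\rho$ and $\int h_3\le\gamma$. Taking $y=0$ in (2) gives a linear growth bound, which excludes explosion.

**Optimization problem.** We measure costs in units of $c_R$ and set $\delta=c_W/(sc_R)$, so that $\gamma=gs\delta$. A rejection costs 1. An admission in state $x$ costs $\delta Q(x+1)$, which is the cost of the customer's expected wait. Let $C_T$ be the total cost up to time $T$.

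Policies may randomize and may use all past arrivals, departures and decisions. An *informed* policy also knows the demand model, including all future scheduled arrivals. A *blind* policy knows only $s,\delta,\rho$ and $g$.

**Definition 1.** A blind policy is *$K$-competitive* on $\mathcal D(\rho,g)$ if, for every demand model in the class, every informed policy $\pi$ and every deterministic function $\beta(T)=O(T)$,

$$
C^\pi_T\le\beta(T)+o(T)\ \text{ a.s.}\quad\Longrightarrow\quad C_T\le K\beta(T)+o(T)\ \text{ a.s.}
$$

The *price of herding* is the infimum of the $K$ for which such a policy exists for all $s$ and $\delta$.

Linear budgets $\beta$ compare long-run average costs. General budgets accommodate non-stationary demand.

## 4 Admission control under crowd-attraction

Section 4.1 defines and computes $K(\rho,g)$. Section 4.2 gives a policy that achieves it, and Section 4.3 shows that it cannot be improved.

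### 4.1 Computation of the ratio

The following heuristic explains the definition. Suppose that a small backlog persists for an unknown time $t$, in units of $c_R/c_W$, and that rejections reduce it to a fraction $G(t)$. The cost per unit of backlog is $1-G(t)+\int_0^tG$. An informed manager can simply wait, at cost $t$. The fastest reduction that keeps the ratio at $K>1$ is

$$
G_K(t)=\big(K-(K-1)e^t\big)^+,
$$

which vanishes at $t_K=\ln\frac K{K-1}$ and satisfies

$$
1-G_K(t)+\int_0^tG_K=Kt\qquad(0\le t\le t_K).\tag{3}
$$

The informed manager can also reject the backlog at once, at cost 1, and avoid its offspring. The blind manager faces up to $\rho G_K(t)+g\int_0^tG_K$ offspring, each of which may cost $K$ again. The total is $KH_K(t)$, where

$$
H_K(t)=t+\rho G_K(t)+g\int_0^tG_K .
$$

We therefore define

$$
K(\rho,g)=\min\Big\{K>1:\ \max_{0\le t\le t_K}H_K(t)\le1\Big\},\qquad\min\emptyset=\infty .
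$$

**Proposition 1.** *Let $K_0>1$ be the unique solution of $(1+gK)\ln\frac K{K-1}=1+g$. If $\rho\le1/K_0$, then $K(\rho,g)=K_0$. If $1/K_0<\rho\le1$, then $K(\rho,g)$ is the unique solution in $(K_0,2+g]$ of*

$$
(1+gK)\ln\frac{1+gK}{(\rho+g)(K-1)}=2+g-\rho K .
$$

*In particular, $K(1,g)=2+g$. If $\rho>1$, then $K(\rho,g)=\infty$.*

For $g=0$, the substitution $z=\rho(K-1)$ gives (1).

**Table 1:** Values of $K(\rho,g)$

| | $\rho=0$ | $\rho=0.4$ | $\rho=0.7$ | $\rho=0.8$ | $\rho=0.9$ | $\rho=1$ |
|---|---|---|---|---|---|---|
| $g=0$ | 1.58 | 1.58 | 1.59 | 1.62 | 1.69 | 2 |
| $g=1$ | 2.11 | 2.11 | 2.16 | 2.24 | 2.38 | 3 |

### 4.2 An optimal blind policy

Let $\rho\le1$ and $K=K(\rho,g)$. For integers $b\ge0$, write $G_b=G_K(b\delta)$. When $G_b>0$, set $q_b=1-G_{b+1}/G_b$. The policy keeps a list of $X_t$ integer counters. The list is bookkeeping only and does not affect the order of service.

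**Algorithm 1: The stack policy.**

1. *Arrival.* Insert a counter of value 0 in position 1, shifting the others by one position. Examine positions $s+1,s+2,\dots$ in turn.
   - If the examined counter has value $b$, then with probability $q_b$ discard it, stop, and **reject** the customer.
   - Otherwise, increase its value by one and continue.
   - If no counter is discarded, **admit** the customer.
2. *Departure.* Remove one of the first $B(X_{t-})$ counters, chosen uniformly.

Every counter in the list has a value $b$ with $G_b>0$. Lemma 1 describes the list, and Lemma 2 assigns a price to each counter value.

**Lemma 1.** *(i) The counters examined at an arrival have strictly increasing values. (ii) An arrival never increases the value held in a position that was already occupied. (iii) Fewer than $t_K/\delta$ customers wait at any time.*

**Lemma 2.** *There are numbers $V_b\in[K\rho,K]$, defined when $G_b>0$ and nonincreasing in $b$, such that*

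$$
q_b+(1-q_b)\delta\le K\delta/G_b,\tag{4}
$$

$$
q_b+(1-q_b)(\delta+Kg\delta+V_{b+1})\le V_b.\tag{5}
$$

*Terms multiplied by $1-q_b$ are read as zero when $q_b=1$.*

**Theorem 1.** *Let $\rho\le1$, $g\ge0$ and $K=K(\rho,g)$. For all $s$ and $\delta$, every demand model in $\mathcal D(\rho,g)$ and every informed policy $\pi$, the stack policy satisfies*

$$
\mathbb E\,C_T\le K\,\mathbb E\,C^\pi_T\qquad\text{for every }T.
$$

*The two systems can also be coupled so that $C_T\le KC_T^\pi+o(T+C_T^\pi)$ almost surely. Hence the stack policy is $K$-competitive.*

**Corollary 1.** *The bound in expectation extends as follows.*

*(i) Service costs. If every admission costs an additional $\sigma\ge0$ and $\rho+\sigma\le1$, it holds for the stack policy with $K=K(\rho+\sigma,g)$.*

*(ii) Several pools. Consider finitely many queues as in Section 3, with their own $s_i$, $c_{R,i}$ and $c_{W,i}$, whose intensities depend on the paths of all queues. Suppose that*

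$$
\sum_ic_{R,i}\int_0^T(\lambda^i_t(x)-\lambda^i_t(y))^+dt\le\sum_ic_{R,i}\,I^i_T(x^i,y^i)\qquad\text{for all }x,y,T,
$$

*with common bounds $\rho\le1$ and $g$. If each pool runs its own stack policy, the expected total cost is at most $K(\rho,g)$ times that of any centralized informed policy.*

Part (i) covers the cost of Legros (2021), who charges $c_N$ per customer present: take $c_W=c_N$ and $\sigma=c_N/c_R$. For his model $\lambda(x)=\lambda+\gamma x$, the condition is $\gamma+c_N/c_R\le1$. When it fails, his Proposition 2 says that rejecting everyone is optimal.

### 4.3 Lower bounds

For a nonincreasing $G:[0,t_1]\to[0,1]$, write

$$
c_G(t)=1-G(t)+\int_0^tG,\qquad e_G=\rho G(t_1)+g\int_0^{t_1}G .
$$

The next lemma gives a mixture of backlog durations that no reduction profile $G$ handles well.

**Lemma 3.** *Let $1<K<K(\rho,g)$. There are $t_1>0$, $\eta>0$ and a finite measure $\nu$ on $[0,t_1]$ such that, with $r=\int t\,\nu(dt)$, every such $G$ satisfies*

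$$
\int c_G\,d\nu+c_G(t_1)+Ke_G\ge K(r+1)+\eta .
$$

**Theorem 2.** *Fix $s\ge1$, $\rho\ge0$, $g\ge0$ and $1<K<K(\rho,g)$. For all sufficiently small $\delta$, no blind policy is $K$-competitive on $\mathcal D(\rho,g)$. With Theorem 1, the price of herding is therefore exactly $K(\rho,g)$.*

The proof hides the offspring of earlier admissions among bursts of exogenous demand. The informed policy prevents these offspring, while the blind policy cannot tell which bursts produce them.

Theorem 2 concerns the almost sure criterion of Definition 1. For $g=0$ and $\rho\le1-1/e$, the constant is also optimal for expected costs (see the end of Appendix F). We do not claim this for other parameters.

Finally, choosing a capacity is not enough once demand varies over time.

**Proposition 2.** *Fix $s$ and any constant $L$. For all sufficiently small $\delta$, there is a periodic Poisson input without feedback on which every threshold policy has a long-run expected cost more than $L$ times that of the stack policy with $K=e/(e-1)$.*

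## 5 Analysis of the case with wait-aversion

Condition (2) excludes arrival rates that fall with congestion. We now allow them, and we let each waiting customer abandon at a known rate $\alpha\ge0$. An admission in state $x$ again costs its expected wait,

$$
w(x)=\frac{s\delta\,Q(x+1)}{s+\alpha Q(x+1)} .
$$

We replace (2) with the weaker requirement that, for all $x,y,T$,

$$
\int_0^T\mathbf 1_{\{x_t\ge y_t\}}(\lambda_t(x)-\lambda_t(y))^+dt\le I_T(x,y)+s\delta\int_0^T(Q(y_t)-Q(x_t))^+dt.\tag{6}
$$

With $\rho_1=1$, this covers every $\lambda(x)$ whose increments are at most 1 below $s$ and at most $\gamma$ from $s$ onward, however steeply or irregularly it falls. It also covers any intensity satisfying (2) multiplied by a joining probability that is nonincreasing in the current state.

**Theorem 3.** *Assume (6) with $\rho_1+\rho_2\le1$. The policy that admits in state $x$ with probability*

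$$
\frac1{1+(1+g)w(x)}
$$

*satisfies $\mathbb E\,C_T\le(2+g)\,\mathbb E\,C^\pi_T$ for every informed policy $\pi$ and every $T$.*

Thus the constant $K(1,g)$ remains valid in expectation under balking and abandonment.

## 6 Conclusion

We determined the optimal almost sure guarantee for admission control with exponential servers when only the strength of crowd-attraction is known. Attraction by served customers does not worsen this guarantee below an explicit critical level. It worsens it by a bounded amount up to one arrival per service, and beyond that no bounded guarantee holds for all costs.

Several questions remain. We do not know the optimal ratio for expected costs in general, or the optimal ratio under wait-aversion. Our couplings use exponential service times. They also require that attraction act through presence or departure, so they do not cover excitation triggered by the admission itself.

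## A Proof of Proposition 1

By (3), on $[0,t_K]$ we have $H_K(t)=(1+gK)t+(\rho+g)G_K(t)-g$. Hence

$$
H_K'(t)=1+gK-(\rho+g)(K-1)e^t,\qquad H_K'(t_K)=1-\rho K,\tag{7}
$$

and $H_K$ is concave. Let $h(K)$ be its maximum. There are three cases.

- If $\rho K\le1$, the maximum is at $t_K$, and $h(K)=(1+gK)t_K-g$.
- If $\rho K\ge1$ and $\rho(K-1)\le1+g$, it is at the zero of $H_K'$, and
$$h(K)=(1+gK)\ln\frac{1+gK}{(\rho+g)(K-1)}+\rho K-1-g.$$
- If $\rho(K-1)\ge1+g$, it is at 0, and $h(K)=\rho$.

Both $t_K$ and $G_K(t)$, for $0<t<t_K$, decrease strictly in $K$. So $h$ is continuous and decreases strictly from $\infty$ toward $\rho$ on the range $\rho(K-1)<1+g$. This gives $K(1,g)=2+g$, and $K(\rho,g)=\infty$ for $\rho>1$. For $\rho<1$, $K(\rho,g)$ is the unique root of $h(K)=1$, and it is at most $2+g$ because $h$ is nondecreasing in $\rho$. Taking $\rho=0$ shows that $K_0$ exists and is unique.

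If $\rho K_0\le1$, then $h(K_0)=1$. Otherwise (7) gives $h(K_0)>H_{K_0}(t_{K_0})=1$, so the root exceeds $K_0$ and falls in the second case. □

## B Proofs of Lemmas 1 and 2

**Lemma 1.** Let $b_p$ be the value in position $p$. We show that between events $b_p\le b_{p+1}$ for all $p$, with strict inequality for $p\ge s$.

Removing one of the first $s$ counters preserves this property. After an insertion, the values are nondecreasing, and they are strictly increasing from position $s+1$ onward. This gives (i). If all these counters are increased, the property is restored. If the counter in position $j$ is discarded, its two neighbours differed by at least 2 when $j>s+1$, and by at least 1 when $j=s+1$. The preceding neighbour is increased only in the first case, so the property is again restored.

After an arrival, position $p$ holds the new counter, its former counter unchanged, or the former counter of position $p-1$. The last has been increased only if $p-1\ge s$, and then $b_{p-1}+1\le b_p$. This gives (ii).

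The last counter has a value $b\ge Q(X)$ with $b\delta<t_K$, which gives (iii). □

**Lemma 2.** Write $G=G_K$. We have $G-G'=K$ before $t_K$ and $G-G'=0$ afterward. Integrating over $[b\delta,(b+1)\delta]$ gives $G_b-G_{b+1}+\delta G_{b+1}\le K\delta$, which is (4).

Let $\bar\rho=\max(\rho,1/K)$, and let $\bar H$ be $H_K$ with $\bar\rho$ in place of $\rho$. Then $\bar H\le1$ on $[0,t_K]$. Indeed, if $\bar\rho=1/K$, then $\bar H$ is nondecreasing by (7), and $\bar H(t_K)=H_K(t_K)$. For $t<t_K$, define

$$
V(t)=1+\max_{u\ge0}\Big\{(1+Kg)\int_0^u\frac{G(t+v)}{G(t)}dv+(K\bar\rho-1)\frac{G(t+u)}{G(t)}\Big\},
$$

and put $V_b=V(b\delta)$.

Since $\ln G$ is concave on $[0,t_K)$, each ratio is nonincreasing in $t$, and so is $V$. Taking $u=0$ gives $V\ge K\bar\rho\ge\max(1,K\rho)$. By (3), $V(0)=K\max\bar H\le K$.

If $G_{b+1}=0$, then (5) reads $1\le V_b$. Otherwise, restricting the maximum to $u\ge\delta$ gives

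$$
G_bV_b\ge G_b-G_{b+1}+(1+Kg)\delta G_{b+1}+G_{b+1}V_{b+1},
$$

which is (5). □

## C Proof of Theorem 1

Let $X$ be the occupancy under the stack policy and $Y$ the occupancy under $\pi$.

**Step 1: The coupling.** The system under $\pi$ evolves on its own and carries a list of $Y$ *markers*. At an admission, a marker is inserted in position 1, and every marker now beyond position $s$ is *charged* $\delta$. These charges add up to the admission cost. At a departure, one of the first $B(Y)$ markers is removed uniformly. Each of them is thus removed at rate 1.

Scheduled arrivals occur in both systems. A generated arrival under $\pi$ is copied to the stack system with probability $\min(1,\lambda_t(X)/\lambda_t(Y))$. The stack system also receives *additional* arrivals with intensity $(\lambda_t(X)-\lambda_t(Y))^+$.

At all times, the first $\ell$ counters are *linked* to distinct markers in an order-preserving way. The other counters are *free*. In particular, $\ell\le Y$, and the position of a linked counter is at most that of its marker. The links evolve as follows.

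- **(a) Common arrival admitted by $\pi$.** Link the new counter to the new marker. If a linked counter is discarded, delete its link.
- **(b) Additional arrival, or common arrival rejected by $\pi$.** After running Algorithm 1, link the first $\ell$ counters, in order, to the same $\ell$ markers as before.
- **(c) Arrival under $\pi$ only.** Keep the links.
- **(d) Departures.** Pair the first $B(\ell)$ counters with distinct markers among the first $B(Y)$. Pair a counter with its own marker whenever that marker is among the first $B(Y)$. This is possible by the two properties above. When a marker is removed, remove the counter paired with it, if any, and that counter's link. Each free counter among the first $s$ is removed at rate 1, independently.

In (d), no counter survives the removal of its own marker. Each of the first $B(X)$ counters is removed at rate 1, and generated arrivals have intensity $\lambda_t(X)$. The construction does not anticipate, so the stack system has the correct law.

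**Step 2: A potential.** Fix $T$. For each marker, let $n$ be the number of charges it has yet to receive up to time $T$, and let $n^0$ be the initial value of $n$. Call the marker *long* if $(K-1)\delta n^0\ge1$, and *short* otherwise. A counter of value $b$ in position $p$ has potential

$$
\begin{cases}V_b+Kg\delta\,(p-s)^+&\text{if it is free},\\ K\delta n/G_b&\text{if it is linked to a short marker},\\ 1+\delta n&\text{if it is linked to a long marker}.\end{cases}
$$

Let $\Phi\ge0$ be the sum of these potentials. We bound the cost of an arrival by *fees*: $\delta$ for each counter increased and 1 for a counter discarded.

In this step, expectations are over the coin flips of the current arrival, given the past and the entire trajectory of the marker system. The coin flips are independent of both.

Consider first the examination of a free counter. Its term $(p-s)^+$ grows by one exactly when its value is increased. By (5), the expected fee plus the change in its potential is at most 0. Free counters that are not examined keep their potential.

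*Event (a).* The new link adds at most $K\delta n^0$ to $\Phi$. An examined linked counter lies beyond position $s$. So does its marker, whose $n$ therefore falls by one. If the marker is long, the fee plus the change in potential is surely at most 0. If it is short, (4) bounds the expected fee plus the new potential by

$$
\frac{K\delta}{G_b}+(1-q_b)\frac{K\delta(n-1)}{G_{b+1}}\le\frac{K\delta n}{G_b}.
$$

The potentials of the other links do not increase.

*Event (b).* By Lemma 1(ii), the potential of no link increases. It remains to consider the first $\ell+1$ positions after the insertion. If none of these counters is discarded, the last one becomes free. We claim that their expected fees, plus the potential of this newly free counter, total at most $K$.

If $\ell+1\le s$, the claim follows from $V_b\le K$. Otherwise, let $b_1<\dots<b_k$ be the values in positions $s+1,\dots,\ell+1$. The newly free counter would have potential $V_{b_k+1}+Kg\delta k$. The quantity to bound is therefore $U_1$, where

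$$
U_{k+1}=V_{b_k+1},\qquad U_i=q_{b_i}+(1-q_{b_i})(\delta+Kg\delta+U_{i+1}).
$$

Since $b_{i+1}\ge b_i+1$ and $V$ is nonincreasing, (5) and backward induction give $U_i\le V_{b_i}$. Thus $U_1\le K$.

*Event (c).* The potential does not increase.

*Event (d).* A departure from the stack system lowers $\Phi$ by $Kg\delta$ for each free counter beyond position $s$. If the removed counter is free, $\Phi$ falls by at least $K\rho$ more.

Let $A_T$ count the additional arrivals, and let $F_T$ count the departures that remove a free counter. Let $S_T$ be the sum, over departures from the stack system, of the number of free counters beyond position $s$ just before the departure. The sum of $\delta n^0$ over all markers is the admission cost of $\pi$. Adding up all events gives

$$
C_T+\Phi_T\le KC^\pi_T+K(A_T-\rho F_T-g\delta S_T)+M_T.\tag{8}
$$

Here $M_T$ is a sum of martingale differences, one for each arrival to the stack system. Since we drop the contributions that are surely nonpositive, these differences involve only fees, short markers and free counters. By Lemma 1(iii), they are bounded by a constant that depends only on $K$, $g$ and $\delta$.

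**Step 3: The feedback.** Let $f^B=B(X)-B(\ell)$ and $f^Q=Q(X)-Q(\ell)$ be the numbers of free counters up to and beyond position $s$. Since $\ell\le Y$,

$$
(B(X)-B(Y))^+\le f^B,\qquad(Q(X)-Q(Y))^+\le f^Q .
$$

Also $D_T(X,Y)\le F_T$. By (2), the compensator of $A_T$ is at most $\rho_1\int_0^Tf^B+\rho_2F_T+gs\delta\int_0^Tf^Q$.

In the natural filtration of the coupled systems, $F_T$ has compensator $\int_0^Tf^B$, and $S_T$ has compensator $s\int_0^Tf^Q$. Therefore

$$
A_T-\rho F_T-g\delta S_T\le M_T',\tag{9}
$$

where $M'$ is the compensated version of $A-\rho_1F-g\delta S$.

The numbers $f^B$ and $f^Q$ are bounded, and departures occur at rate at most $s$. So $M'$ is a square-integrable martingale with bounded jumps and predictable variation $O(T)$ almost surely. Hence $\mathbb EM'_T=0$, and almost surely $M'_T=o(T)$ and $A_T=O(T)$.

**Step 4: Conclusion.** Let $N_T$ be the number of arrivals under $\pi$. Each has been rejected, has departed or is still present, and $Y_T\le s+C^\pi_T/\delta$. Thus $N_T=O(T+C^\pi_T)$ almost surely, and $\mathbb EN_T<\infty$ whenever $\mathbb EC_T^\pi<\infty$. In that case $M_T$ has at most $N_T+A_T$ bounded terms, so $\mathbb EM_T=0$ by optional stopping. Taking expectations in (8) and (9) proves the first claim.

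The potentials depend on $T$ only through $N_T$. For each integer $k$, define them using the first $k$ arrivals under $\pi$. Let $M^k_l$ be the sum of the first $l$ resulting differences, stopped at arrival $k+1$ under $\pi$. Azuma's inequality gives, for some $c>0$,

$$
\mathbb P\big(M^k_l>(k+l)^{2/3}\big)\le e^{-c(k+l)^{1/3}} .
$$

This is summable over $(k,l)$. By the Borel–Cantelli lemma, almost surely

$$
M_T\le(2N_T+A_T)^{2/3}+O(1)=o(T+C_T^\pi).
$$

Together with (8) and (9), this proves the second claim. □

## D Proof of Corollary 1

(i) Inequality (8) now holds with $\rho+\sigma$ in place of $\rho$, while (9) is unchanged. Each admission of the stack policy corresponds to a departure or to a counter present at time $T$.

The number of links grows only when $\pi$ admits. So the linked counters that have departed or are present number at most the admissions of $\pi$. The service cost of the free counters that have departed or are present is at most $K\sigma F_T+\Phi_T$, because $V_b\ge K\sigma$. This amount is available in (8).

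(ii) Apply the coupling to each pool. Multiply each inequality (8) by $c_{R,i}$ and sum over $i$. The hypothesis gives the same weighted sum of the inequalities (9). Then take expectations. □

## E Proof of Lemma 3

Define $\bar\rho$ and $\bar H\ge H_K$ as in Appendix B. Since $K<K(\rho,g)$, continuity gives $t_0\in(0,t_K]$ with $\eta:=K(\bar H(t_0)-1)>0$. Let $\nu$ have density $K(\bar\rho+g)e^{t_0-t}$ on $[0,t_0]$ and an atom of mass $K\bar\rho-1$ at $t_0$. Take $t_1=t_0$ if $\bar\rho=\rho$, and $t_1=t_0+1$ otherwise.

On $[0,t_0]$, put $u(t)=\int_0^t(G-G_K)$ and $\Delta(t)=c_G(t)-Kt$. By (3), $G-G_K=u-\Delta$. Thus $u'=u-\Delta$ almost everywhere, and

$$
u(t_0)=-\int_0^{t_0}e^{t_0-t}\Delta(t)\,dt.
$$

It follows that

$$
\begin{aligned}
c_G(t_0)+K\bar\rho\,G(t_0)+Kg\int_0^{t_0}G&=K\bar H(t_0)-(K\bar\rho-1)\Delta(t_0)+K(\bar\rho+g)u(t_0)\\
&=K+\eta-\int\Delta\,d\nu .
\end{aligned}
$$

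If $\bar\rho=\rho$, this is the claim. Otherwise $K\bar\rho=1$. Since $\int_{t_0}^{t_1}G\ge G(t_1)$, we have $c_G(t_1)\ge c_G(t_0)+G(t_0)$. The left side is then at most $c_G(t_1)+Ke_G$. □

## F Proof of Theorem 2

Take $t_1,\nu,r,\eta$ from Lemma 3. We choose constants $\varepsilon$, $J$ and $M$ in this order, then a small $\delta$, and finally let a size parameter $n$ grow. Set

$$
m=\delta^{-3/4},\qquad d=\delta^{-5/8},\qquad\tau=1/(s\delta).
$$

Services are driven by $s$ independent Poisson clocks of rate 1. Clock $i$ causes a departure when $X\ge i$. Matching upward and downward steps of $X$ gives

$$
C_T=\#\{\text{rejections}\}+\delta\sum_{\text{departures }t\le T}Q(X_{t-})+\delta\sum_{x\le X_T}Q(x).\tag{10}
$$

By the *cost* of a time interval we mean the increase of the first two terms over that interval.

**Step 1: Slots.** A *slot* is an interval of length $1+t_1\tau+3m$. An *empty* slot has no arrivals. A slot of *duration* $\theta\in[0,t_1]$ has three parts:

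- a *burst* of Poisson arrivals at rate $m$, for one time unit;
- a *plateau* of Poisson arrivals at rate $s$, for a time $\theta\tau$;
- a *pause* without arrivals.

Its *excitation* is $\gamma\int_{\rm slot}Q(X_t)dt+\rho\int_{\rm pause}B(X_t)dt$.

Call a slot *good* if, on every subinterval, the arrival count and each clock count are within $d$ of their means. All means are $O(1/\delta)$. By Bernstein's maximal inequality, a slot is bad with probability $O(\exp(-c\delta^{-1/4}))$ for some $c>0$. Good slots satisfy the following estimates, in which $d=o(m)$.

**(A)** Take any policy and any initial state. Let $L(t)$ count the rejections in the first $1+t\tau$ time units of the slot, and let $G(t)=(1-L(t)/m)^+$. The cost is at least $mc_G(\theta)-O(d)$. If $\theta=t_1$, the excitation is at least $me_G-O(d)$.

Indeed, there are at least $m(1-G(\theta))$ rejections. At time $1+t\tau$ in the plateau, $Q(X)\ge mG(t)-O(d)$, and every ring is a departure while $Q(X)>0$. Since $G$ is a mixture of indicators of intervals starting at 0, its sum over the rings of the plateau is at least $\delta^{-1}\int_0^\theta G-O(d)$. This bounds the cost. For the excitation, note that $\gamma\tau=g$, and that all servers stay busy during the pause for a time at least $(mG(\theta)-O(d))/s$.

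**(B)** Suppose that the slot starts empty. If everyone is admitted, then $X\le m+O(d)$, and the cost is at most

$$
\delta(\theta/\delta+m+d)(m+O(d))=m\theta+O(d).
$$

If the burst is rejected and everyone else is admitted, then $X=O(d)$, and the system empties within a time $O(d)$ of the start of the pause. The excitation and the cost other than rejections are then $O(d)$.

**(C)** If $X\le2m$ throughout the slot, the slot ends empty.

**Step 2: Episodes.** Let $\bar a=\rho+gt_1+1$ and $\mathcal A=\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,\bar a]$. For a *scenario* $a\in\mathcal A^J$, define

$$
v_1=1,\qquad v_{j+1}=(1-\varepsilon)v_j+\varepsilon(a_jv_j+f_j),\tag{11}
$$

where $f_j\ge0$ is the least number that makes $v_{j+1}\ge1$. Then $f_j\le1$, and $f_j>0$ implies $v_j<1/(1-\varepsilon)$. Put

$$
z(a)=Jr+\sum_{j=1}^Jf_j+\frac1\varepsilon+1\ \le\ \bar z:=J(r+1)+\frac1\varepsilon+1 .
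$$

Let $M$ be an integer exceeding $v_j+\nu([0,t_1])$ for all $j$ and all scenarios.

An *episode* of size $n$ has a uniformly drawn scenario and $J$ rounds of $Mn$ slots each. In round $j$, each slot is independently

- *viral*, with duration $t_1$, with probability $v_j/M$;
- *ordinary*, with duration in $dt$, with probability $\nu(dt)/M$;
- empty otherwise.

This defines the *reference input*. Goodness of a slot always refers to this input.

The actual demand thins the viral bursts. Let $N_j$ be the number of viral slots in round $j$, and let $nm\,e_j$ be their total excitation. Define

$$
u_1=1,\qquad u_{j+1}=(1-\varepsilon)u_j+\varepsilon(e_j+f_j).\tag{12}
$$

All viral bursts of round $j$ have the same constant rate, chosen so that their total integrated intensity is

$$
m\big(N_j-n(v_j-u_j)^+\big)^+.\tag{13}
$$

Once the scenario and the slot types are fixed, this demand satisfies (2) with $\rho_1=\rho$. To see this, note that (13) depends only on earlier rounds, and is nondecreasing and $nm$-Lipschitz in $u_j$. For two paths and any $k$, (12) gives

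$$
\sum_{j\le k}(u_j(x)-u_j(y))^+\le\sum_{j<k}(e_j(x)-e_j(y))^+ .
$$

Finally, $nm(e_j(x)-e_j(y))^+$ is at most the increase of $I(x,y)$ over round $j$.

**Step 3: The informed policy.** Let $\pi$ reject all viral bursts and admit every other customer, subject to $X\le2m$. By (C), estimate (B) applies to every good slot that follows a good slot.

In any other slot, the cost is at most the number of reference arrivals and rings, and the excitation is $O(1/\delta)$. By the Cauchy–Schwarz inequality, these slots contribute $o(m)$ per slot in expectation. Given the scenario, all these bounds depend only on the type, arrivals and clocks of a slot and of its predecessor.

Chebyshev's inequality now gives the following, outside an event of probability $O(1/n)$, where $o(1)$ refers to $\delta\to0$. In each round $j$:

- the cost other than the rejection of viral bursts is at most $nm(r+o(1))$;
- $e_j=o(1)$ and $N_j\le n(v_j+o(1))$;
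- by (13), the viral bursts contain at most $nm(u_j+o(1))$ customers.

By (12), $\sum_ju_j\le1/\varepsilon+\sum_j(e_j+f_j)$. So for small $\delta$, the episode costs $\pi$ at most $nm\,z(a)$ with probability $1-O(1/n)$.

**Step 4: A blind policy.** Fix a blind policy and the history before the episode. First run the policy on the reference input. In each nonempty slot, define $G$ on $[0,t_1]$ from the rejections that the policy would make if the duration were $t_1$. Nonempty slots look alike until their plateaus end. Hence, given the past and given that the slot is nonempty, $G$ is independent of its type and duration.

Let $\tilde c=\min(\text{cost}/m,c_G(\theta))$, and in a viral slot let $\tilde e=\min(\text{excitation}/m,e_G)$. For a slot of round $j$, define

$$
\zeta=\begin{cases}\tilde c&\text{if it is ordinary},\\ (\tilde c+K\tilde e)/v_j&\text{if it is viral},\\ 0&\text{if it is empty}.\end{cases}
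$$

By (A) and Lemma 3, for small $\delta$ the conditional mean of $\zeta$ given the past is at least $(K(r+1)+\eta-\varepsilon)/M$. Moreover, $c_G(t_1)\ge2\kappa$, where $\kappa=\min(1,t_1)/2$, and $\tilde e\le\bar a-1$.

Let $nm\,c_j$ be the cost of round $j$, and let $\bar e_j=(nv_j)^{-1}\sum\tilde e$, summed over its viral slots. Since $v_j\ge1$, we have $c_j+K\bar e_j\ge n^{-1}\sum\zeta$. Apply Chebyshev's inequality for bounded martingale differences to the sums of $\zeta$, of $\tilde c$ over viral slots, and of $\tilde e$. With probability $1-O(1/n)$, for all $j$,

$$
c_j+K\bar e_j\ge K(r+1)+\eta-2\varepsilon,\qquad c_j\ge\kappa v_j,\qquad\bar e_j\le\bar a.\tag{14}
$$

The error probability is uniform over policies and histories.

Say that the scenario *matches* if each $a_j$ is the largest element of $\mathcal A$ not exceeding $\bar e_j$. The reference run up to the end of round $j$ does not depend on $a_j,\dots,a_J$. So a match has probability exactly $|\mathcal A|^{-J}$.

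On a match, the actual run equals the reference run. Indeed, if the runs agree before round $j$ and $u_j\ge v_j$, then (13) thins nothing in round $j$. Hence $e_j\ge v_j\bar e_j\ge a_jv_j$, and (11)–(12) give $u_{j+1}\ge v_{j+1}$.

Suppose that the scenario matches and that (14) holds. Then $\bar e_j\le a_j+\varepsilon$, so

$$
c_j\ge Kr+K(1-a_j)+\eta-(K+2)\varepsilon .
$$

Take $\varepsilon\bar a\le1/2$. We have $f_j/v_j\ge f_j-\varepsilon$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Thus (11) gives

$$
\ln(v_{j+1}/v_j)\ge\varepsilon(a_j-1+f_j)-\varepsilon^2(1+\bar a^2).
$$

Choose $\varepsilon$ so that also $(K+2)\varepsilon+K\varepsilon(1+\bar a^2)\le\eta/2$. Summing over $j$ yields

$$
\sum_jc_j\ge Kz(a)+\frac{J\eta}2-K\Big(\frac1\varepsilon+1\Big)-\frac K\varepsilon\ln v_{J+1}.\tag{15}
$$

Suppose that $\sum_jc_j\le Kz(a)+1$. Then (14) gives $v_{J+1}\le2v_J\le2(K\bar z+1)/\kappa$, so $\ln v_{J+1}=O(\ln J)$. For $J$ large, this contradicts (15). We fix such a $J$.

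Thus, whatever the history, the episode costs the blind policy at least $nm(Kz(a)+1)$ with probability at least $|\mathcal A|^{-J}-O(1/n)$.

**Step 5: Concatenation.** Run independently drawn episodes of sizes $n_k=\Lambda^k$, where $\Lambda\ge1+2K\bar z$ is an integer. Let $a^k$ be the scenario of episode $k$, and let $T_k=O(n_k)$ be its end. Let $\beta(T)$ be the sum of $n_km\,z(a^k)$ over the episodes begun strictly before $T$. Then $\beta(T)=O(T)$.

The last term of (10) is bounded under $\pi$. By Step 3 and the Borel–Cantelli lemma, $C^\pi_T\le\beta(T)+O(1)$ almost surely. By Step 4 and the conditional Borel–Cantelli lemma, almost surely for infinitely many $k$,

$$
C_{T_k}\ge n_km\big(Kz(a^k)+1\big)\ge K\beta(T_k)+n_km/2 .
$$

By Fubini's theorem, we can fix all scenarios, slot types and durations so that both statements still hold almost surely. This gives a demand model in $\mathcal D(\rho,g)$ and a deterministic $\beta$ that violate Definition 1. □

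*Expected costs without feedback.* Let $\rho=g=0$ and $1<K<e/(e-1)$. Take a single slot whose duration is drawn in proportion to $\nu$ plus a unit mass at $t_1$. By (A), (B) and Lemma 3, the ratio of blind to informed expected cost is at least $K+\eta/(r+1)-o(1)$. For small $\delta$, some fixed duration therefore gives a ratio above $K$. This input belongs to every class $\mathcal D(\rho,g)$.

## G Proof of Proposition 2

Fix an integer $N$ and use the slots of Appendix F with $t_1=N$. Repeat a cycle made of one slot of duration $N$ and $N$ slots of duration 0.

Consider the policy that rejects the first burst of each cycle and admits everyone else, subject to $X\le2m$. As in Step 3 of Appendix F, its expected cost per cycle is $m+o(m)$. By Theorem 1, the stack policy costs at most $e/(e-1)$ times as much.

A threshold of at most $m/2$ rejects at least $m/2-O(d)$ customers in each good slot. A larger threshold keeps $X\ge m/2-O(d)$ throughout the plateau of a good first slot. Indeed, either no rejection has yet occurred in the slot, or $X$ was at the threshold at the last rejection and has since fallen by at most $O(d)$.

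In both cases the expected cost per cycle is at least $Nm/2-o(m)$, uniformly in the threshold. It suffices to take $N>2Le/(e-1)$. □

## H Proof of Theorem 3

Let $p(x)$ be the admission probability. The expected cost of an arrival is

$$
1-p(x)+p(x)w(x)=(2+g)\,p(x)w(x).
$$

So $\mathbb EC_T=(2+g)\mathbb EW_T$, where $W_T$ is the policy's total admission cost. We show that $\mathbb EW_T\le\mathbb EC^\pi_T$.

Couple arrivals as in Appendix C. Let $\mu(x)=B(x)+\alpha Q(x)$. The two systems have simultaneous departures at rate $\min(\mu(X),\mu(Y))$, and the larger one has further departures at the remaining rate. Put $\psi(x)=\sum_{y<x}w(y)$ and

$$
Z=W-C^\pi+(X-Y)^++g(\psi(X)-\psi(Y))^++(\psi(Y)-\psi(X))^+ .
$$

*Arrivals.* An arrival under our policy leaves $Z$ unchanged if $X<Y$. If $X\ge Y$, it raises $Z$ in expectation by $p(X)(1+(1+g)w(X))=1$. A rejection by $\pi$ lowers $Z$ by 1. An admission by $\pi$ lowers $Z$ by at least 1 if $Y<X$. If $Y\ge X$, it leaves $Z$ unchanged and results in $Y>X$.

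Processing $\pi$ first, we see that a common arrival does not raise $Z$ in expectation. Neither does an arrival under $\pi$ alone. Additional arrivals contribute the left side of (6) to the compensator of $Z$.

*Departures.* Departures never reverse the order of $X$ and $Y$, and $\mu(x)w(x-1)=s\delta Q(x)$. They therefore give $Z$ the drift

$$
-(\mu(X)-\mu(Y))^+-\gamma(Q(X)-Q(Y))^+-s\delta(Q(Y)-Q(X))^+ .
$$

The process $D_T(X,Y)$ has intensity $(\mu(X)-\mu(Y))^+\ge(B(X)-B(Y))^+$, and $\rho_1+\rho_2\le1$. So this drift offsets the right side of (6) in expectation.

Let $\sigma_k$ be the earlier of $T$ and the time of the $k$th event. We have shown that $\mathbb EZ_{\sigma_k}\le0$, and hence $\mathbb EW_{\sigma_k}\le\mathbb EC^\pi_T$. Condition (6) with $y=0$ excludes explosion, so monotone convergence completes the proof. □
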